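# Is Efficient Transductive Learning Equivalent to Efficient PAC Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dughmi, Kalayci and York proved that agnostic binary classification has the same sample complexity, $\Theta(d/\epsilon^2)$ for VC dimension $d$, in the transductive and PAC models. Their proof does not turn a PAC learner into a transductive one, and the best known reduction that does so loses a factor of $1/\epsilon$. We show that this loss is unavoidable.

1. Assuming the hardness of learning with errors, we construct binary classes that are agnostically PAC learnable in polynomial time with the optimal sample complexity $O((d+\log(1/\delta))/\epsilon^2)$, for all $\epsilon$ and $\delta$. Polynomial-time transductive learning of these classes requires $\Theta(d/\epsilon^3)$ examples, for $\epsilon$ ranging from a small constant to nearly $d^{-1/3}$.
2. With no assumption, every black-box reduction making subexponentially many queries loses the factor $1/\epsilon$, even for exponentially small $\epsilon$.

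On the same classes, every efficient learner with optimal sample complexity must overfit: on some distribution its training error falls below its true error by a constant.

## 1 Introduction

A transductive learner predicts one hidden label of an adversarial sample from the remaining labels. This model, due to Haussler, Littlestone and Warmuth [HLW94], turns learning into a combinatorial problem, and it has become a standard route to PAC learners [ACSZ23, ADD+24]. It is therefore important to know whether anything is lost along this route.

Dughmi, Kalayci and York [DKY25] studied the question in the agnostic setting. They gave an efficient conversion of transductive learners into PAC learners at a low-order cost. In the other direction, they proved that the agnostic one-inclusion graph algorithm matches the PAC rate for binary classification. That algorithm works directly with the hypothesis class. They noted that the known conversion of a given PAC learner [ADD+24] multiplies the sample size by $1/\epsilon$, and that other simple attempts appear to fare no better.

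We prove that no efficient conversion does better. Thus the equivalence for binary classification holds for unbounded learners and fails for efficient ones.

### 1.1 Background

Labels lie in $\{\pm1\}$ and the loss is the 0–1 loss. We write $L_{\mathcal D}(g)$ for the error of a predictor $g$ on a distribution $\mathcal D$, and $L_S(g)$ for its average error on a sample $S$.

An *agnostic PAC learner* for $\mathcal H$ receives i.i.d. examples from an arbitrary $\mathcal D$. With probability $1-\delta$ it must output $g$ with $L_{\mathcal D}(g)\le\min_{h\in\mathcal H}L_{\mathcal D}(h)+\epsilon$. The predictor need not belong to $\mathcal H$. The optimal sample complexity is $\Theta((d+\log(1/\delta))/\epsilon^2)$ [SB14].

The *excess error* of a transductive learner $A$ on $S=((x_i,y_i))_{i\le n}$ is
$$\frac1n\sum_{i=1}^n\Pr[A(S_{-i})(x_i)\ne y_i]-\min_{h\in\mathcal H}L_S(h).$$
By [DKY25], some learner keeps this below $16\sqrt{d/n}$ on every sample. In both models, a learner is *efficient* if training and prediction take time polynomial in $d$ and the sample size.

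Dewasurendra [Dew26] has since addressed the multiclass case of the statistical question. Gaps between efficient and unrestricted sample complexity within the PAC model are classical [DGR99, Ser00, DLS13]. Our classes have no such gap in the PAC model. Blum [Blu94] separated efficient PAC learning from efficient mistake-bound learning, and Wu [Wu26] proved oracle lower bounds for realizable transductive online learning. Those results concern sequential prediction in the realizable setting, where leave-one-out prediction does reduce efficiently to PAC learning.

### 1.2 Our Results

We study the following question.

> *Can an efficient agnostic PAC learner be turned into an efficient transductive learner that uses about as many examples?*

Our main result gives a negative answer under the learning with errors (LWE) assumption [Reg09].

**Informal Theorem 1.** *Under LWE, there are binary classes whose best efficient PAC error is $\Theta((d/n)^{1/2})$ and whose best efficient transductive error is $\Theta((d/n)^{1/3})$, for all $n$ from $d$ to nearly $d^2$.*

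The gap survives the constant rescaling of $\epsilon$ and the class-independent additive terms allowed in the definition of equivalence in [DKY25]. For black-box reductions we need no assumption, and the range of $n$ is exponential.

**Informal Theorem 2.** *The factor $1/\epsilon$ is optimal among black-box reductions that make subexponentially many queries.*

Feldman [Fel20] and Brown et al. [BBF+21] showed that memorization can be statistically necessary. On our classes it is statistically unnecessary, since empirical risk minimization is optimal and has generalization gap $O(\epsilon)$. It is nevertheless forced by efficiency.

**Informal Theorem 3.** *Under LWE, every efficient sample-optimal learner for these classes has a constant generalization gap on some distribution.*

To see the idea, consider a hypothesis on $N=d/\gamma^3$ points of the form $h=\gamma r+\xi$, where $r$ is a pseudorandom sign vector and $\xi$ is nearly orthogonal to $r$. If the labels are $r$, then $h$ has correlation $\gamma$ with them, while an efficient transductive learner can only guess. A PAC learner is sometimes tested on a point it has already seen. It earns correlation $\gamma$ by memorizing about $\gamma N=d/\gamma^2$ labels.

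The difficulty is that $h$ is binary, so $\xi$ is large. Labels may correlate with $\xi$ while being too noisy for memorization to help. We arrange for every such distribution to reveal $h$. Each point carries an obfuscated program that releases $r$ when shown labels correlated with $\xi$. The labels $r$ themselves do not open it.

Several ingredients are borrowed. Gaining a small advantage by memorization is familiar from weak learning [GKS95]. Wichs and Zirdelis [WZ17] placed a decoder inside an obfuscated program to build private secure sketches. Our code concatenates a Reed–Solomon code with a biased version of the multiplication code of [AGS03], and its decoder follows the soft-decoding approach of [GS00].

Sections 2, 3 and 4 prove the three results in order.

## 2 A Polynomial-Time Separation for Binary Classification

Throughout, $c$ and $C$ are positive absolute constants whose values may change. We write $\circ$ for the entrywise product and $\|\cdot\|$ for the Euclidean norm, and we set $\operatorname{sgn}0=0$.

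**Theorem 1.** *Assume LWE and fix $\eta\in(0,1)$. For all large $d$ there is a binary class $\mathcal H_d$ of VC dimension $d$, on a domain of $\mathrm{poly}(d)$-bit strings, with the following properties. Its members have $O(d)$-bit descriptions and can be evaluated in time $\mathrm{poly}(d)$.*

*(a) An efficient algorithm agnostically PAC learns $\mathcal H_d$ from $C(d+\ln(1/\delta))/\epsilon^2$ examples, for all $\epsilon,\delta\in(0,1)$.*

*(b) Fix an efficient transductive learner and a constant $k$. For all large $d$ and all $d\le n\le d^k$, there is a sample of size $n$ on which its excess error is at least*
$$c\cdot\min\left\{\Big(\frac dn\Big)^{1/3},\ \Big(\frac{d^{(4-\eta)/3}}{n}\Big)^{1/2}\right\}.$$

*(c) Some efficient transductive learner has excess error at most $C(d/n)^{1/3}$ for all $d\le n\le2^d$.*

The first term in (b) is the smaller one when $n\le d^{2-\eta}$. Hence the efficient transductive sample complexity is $\Theta(d/\epsilon^3)$ for $d^{-(1-\eta)/3}\le\epsilon\le c$. For smaller inverse-polynomial $\epsilon$, it still exceeds the PAC sample complexity by a factor $\Omega(d^{(1-\eta)/3})$.

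Some hardness assumption is necessary. If $\mathrm P=\mathrm{NP}$, empirical risk minimization over such a class is efficient, and running it on a random half of the sample gives transductive error $O(\sqrt{d/n})$.

### 2.1 Preliminaries on Obfuscation and Decoding

By LWE we mean hardness against polynomial-size circuits, with the subexponential modulus-to-noise ratio used in the works cited below. Two distributions are *indistinguishable* if every polynomial-size circuit tells them apart with only negligible advantage in the security parameter $\lambda$. We use LWE only through the next fact and the existence of pseudorandom generators with arbitrary polynomial stretch [HILL99].

**Fact 2 (Lockable obfuscation [GKW17, WZ17], with perfect correctness [GKVW20]).** *Under LWE there are polynomial-time algorithms $\mathsf{Obf}$, $\mathsf{Eval}$ and $\mathsf{Sim}$ with the following properties. Let $P$ be a polynomial-size circuit with $\lambda$ output bits, let $K\in\{0,1\}^\lambda$ be a lock, and let $r$ be a message of polynomial length.*

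1. *If $P(w)=K$, then $\mathsf{Eval}(\mathsf{Obf}(P,K,r),w)=r$ for every choice of the coins of $\mathsf{Obf}$.*
2. *For fixed $P$ and $r$ and uniformly random $K$, the string $\mathsf{Obf}(P,K,r)$ is indistinguishable from the output of $\mathsf{Sim}$. The simulator receives only $\lambda$ and the size parameters of $P$ and $r$.*

One-bit messages suffice for this statement: expand the lock and the output of $P$ with a pseudorandom generator, and use one piece for each message bit.

**Fact 3 (Guruswami and Sudan [GS99]).** *Let $p$ be prime. Given $M$ distinct points of $\mathbb F_p^2$, one can list all polynomials of degree at most $\lambda$ that pass through more than $\sqrt{\lambda M}$ of them, in deterministic time $\mathrm{poly}(p,\lambda)$.*

### 2.2 Proof of Theorem 1

The proof rests on two lemmas, which we state here and prove in Sections 2.3 and 2.4.

The first says that a sample either correlates with $\xi$ or is worth memorizing. Given a sample and a finite set $B$, let $z_x$ be the sum of the labels observed at $x\in B$. Given an integer $\ell$, let $\bar z$ be $z$ with its entries clipped to $[-\ell,\ell]$. The two *memorizers* $g^+$ and $g^-$ for $B$ predict $\operatorname{sgn}z_x$ at points of $B$ with $z_x\ne0$. At the other points of $B$ they predict $+1$ and $-1$ respectively. Both predict $+1$ outside $B$.

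**Lemma 4 (Detect or memorize).** *Let $h$ be a binary predictor equal to $+1$ outside $B$. Let $r\in\{\pm1\}^B$ and $0<\gamma\le1/4$, with $\gamma^3|B|\le d$, and put $\xi=h|_B-\gamma r$. Let $\Delta\ge d$ and $\ell\ge2$ be integers, and put $m=\Delta\ell^2$. Draw $\mathrm{Poisson}(m)$ many i.i.d. examples from any $\mathcal D$. With probability at least $1-4e^{-\Delta}$,*
$$\langle\bar z,\xi\rangle>\sqrt d\,\|\bar z\|\qquad\text{or}\qquad\min_\pm L_{\mathcal D}(g^\pm)\le L_{\mathcal D}(h)+C/\ell .$$

The second lemma provides a biased code that can be decoded from a small correlation with its centered codewords. Let $p$ be an odd prime and let $\gamma\in(0,1)$ be an odd multiple of $1/p$. Let $\psi:\mathbb F_p\to\{\pm1\}$ equal $+1$ exactly on $\{0,\dots,(1+\gamma)p/2-1\}$, so that its mean is $\gamma$. Read $K\in\{0,1\}^\lambda$ as the coefficients of a polynomial over $\mathbb F_p$, and define
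$$b_K(t,u)=\psi(u\,K(t)),\qquad (t,u)\in\mathbb F_p^2 .$$

**Lemma 5 (Decoding).** *The entries of every $b_K$ have average at least $\gamma$. A deterministic polynomial-time algorithm $\mathsf{Dec}$, given $w\in\mathbb Z^{p^2}$, outputs a list of $\lambda$-bit strings that contains every $K$ with*
$$\langle w,b_K-\gamma\mathbf 1\rangle>\sqrt{12\lambda p\ln^3p}\;\|w\|.$$

**The class.** Put $\lambda=\lceil d^{\eta/4}\rceil$. Call a prime $p$ *admissible* if $\sqrt d/2\le p\le d^{1-\eta/2}$. For such a prime put $N=p^2$, and let $\gamma$ be the largest odd multiple of $1/p$ not exceeding $\frac18(d/N)^{1/3}$. For large $d$,
$$\tfrac1{16}(d/N)^{1/3}\le\gamma\le\tfrac14,\qquad\gamma^3N\le d,\qquad12\lambda p\ln^3p\le d. \tag{1}$$

For $r\in\{\pm1\}^N$, define a circuit $P_r$. Its inputs are an integer vector $w\in[-2^d,2^d]^N$ and an index $j\le\Lambda$, where $\Lambda=\mathrm{poly}(d)$ bounds the list length of $\mathsf{Dec}$. It outputs the $j$th entry of $\mathsf{Dec}(r\circ w)$, or $0^\lambda$ if there is none. Its size is $\mathrm{poly}(d)$, and $r$ enters only as hard-wired constants.

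For an admissible $p$ and a seed $s\in\{0,1\}^\lambda$, use a pseudorandom generator to expand $s$ into a mask $r\in\{\pm1\}^N$, a lock $K$ and coins $\rho$. Define the *tag*
$$\tau=\mathsf{Obf}(P_r,K,r;\rho).$$

The domain consists of $d$ special points and a disjoint *block* $B_{p,\tau'}=\{(p,\tau')\}\times\mathbb F_p^2$ for every admissible $p$ and every string $\tau'$ of the tag length. The hypothesis $h_{p,s}$ equals $r\circ b_K$ on its own block $B_{p,\tau}$, and $+1$ elsewhere.

Let $\mathcal C$ consist of the $2^d$ predictors that equal $+1$ outside the special points, and set
$$\mathcal H_d=\mathcal C\cup\{h_{p,s}\}_{p,s}.$$
The class shatters the special points and has fewer than $2^{d+1}$ members, so its VC dimension is $d$. The part $\mathcal C$ is padding, which raises the VC dimension to match the number of examples our decoder needs.

**Proof of (a).** Take $\Delta=d+\lceil\ln(C/\delta)\rceil$, $\ell=\lceil C/\epsilon\rceil$ and $m=\Delta\ell^2$. If $m>2^d$, exhaustive empirical risk minimization over $\mathcal H_d$ is efficient and suffices. Otherwise we use the following algorithm.

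> **Algorithm 1.** The input is $3m$ examples.
>
> 1. Draw $m'\sim\mathrm{Poisson}(m)$ and take the first $\min(m',2m)$ examples. Set $\mathcal G=\emptyset$.
> 2. For each block $B_{p,\tau}$ containing one of these examples:
>    - Compute $\bar z$ and add the two memorizers of the block to $\mathcal G$.
>    - For each $j\le\Lambda$, run $\mathsf{Eval}(\tau,(\bar z,j))$. If it returns a mask $r$, then for each $K\in\mathsf{Dec}(r\circ\bar z)$ add to $\mathcal G$ the predictor equal to $r\circ b_K$ on the block and $+1$ elsewhere.
> 3. Output a member of $\mathcal G\cup\mathcal C$ with the fewest mistakes on the last $m$ examples.

The algorithm is efficient, because minimizing over $\mathcal C$ amounts to a majority vote at each special point. Truncating $m'$ and sampling it to finite precision change probabilities by $O(e^{-\Delta})$.

Let $h$ be a best hypothesis for $\mathcal D$. We claim that, with probability $1-O(e^{-\Delta})$, some member of $\mathcal G\cup\mathcal C$ has error at most $L_{\mathcal D}(h)+C/\ell$.

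This is immediate if $h\in\mathcal C$, so let $h=h_{p,s}$. If its block has probability at most $1/\ell^2$, the constant predictor $+1$ suffices. Otherwise step 2 visits the block with probability at least $1-e^{-\Delta}$. Apply Lemma 4 with $\xi=r\circ(b_K-\gamma\mathbf 1)$. In its second alternative, a memorizer suffices. In its first,
$$\langle r\circ\bar z,\ b_K-\gamma\mathbf 1\rangle>\sqrt d\,\|r\circ\bar z\|.$$
By (1) and Lemma 5, $K$ appears in $\mathsf{Dec}(r\circ\bar z)$. Hence $P_r(\bar z,j)=K$ for some $j$, the tag releases $r$, and $h$ itself enters $\mathcal G$. This proves the claim.

Finally, $|\mathcal G\cup\mathcal C|\le m\cdot\mathrm{poly}(d)+2^d\le2^{O(d)}$. By Hoeffding's inequality and a union bound, step 3 loses a further $O(\sqrt{\Delta/m})=O(1/\ell)$, except with probability $e^{-\Delta}$. ∎

**Proof of (b).** We first show that the mask looks random even to an observer who holds the tag.

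**Claim 6.** *For any admissible $p$ and a uniform seed $s$, the pair $(\tau,r)$ is indistinguishable from a pair in which $r$ is uniform and independent of $\tau$.*

*Proof.* By the security of the generator, we may replace $(r,K,\rho)$ by independent uniform strings. The circuit $P_r$ and the message $r$ are then independent of $K$. By Fact 2, we may replace $\tau$ by the output of $\mathsf{Sim}$, which does not depend on $r$. ∎

Put $n_0=\min(n,d^{2-\eta})$. Bertrand's postulate gives an admissible $p$ with $n_0/4\le N\le n_0$. Let $R=\lfloor n/N\rfloor\ge n/(2N)$.

Draw a seed and build a sample $S$ from $(\tau,r)$ as follows. For each $x\in B_{p,\tau}$, draw fair signs $\sigma_{x,1},\dots,\sigma_{x,R}$. Let $e_x$ be the sign of their sum, taken to be $+1$ on a tie. Include $R$ copies of $x$, with labels $r_xe_x\sigma_{x,i}$. Place the remaining $n-RN$ examples at a special point, with independent fair labels.

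If $r$ were uniform and independent of $\tau$, all $n$ labels would be independent fair signs given the unlabeled points. Every learner would then have expected leave-one-out error exactly $1/2$. Building $S$ and testing the learner at a random index takes polynomial time. So by Claim 6 its expected error is at least $1/2-d^{-\omega(1)}$. This holds uniformly in $n\le d^k$, since $n$ can be hard-wired into the distinguisher.

On the other hand, the labels at $x$ sum to $r_x|\sum_i\sigma_{x,i}|$, and comparing second and fourth moments gives $\mathbb E|\sum_i\sigma_{x,i}|\ge\sqrt{R/3}$. Since $h_{p,s}(x)r_x=b_K(x)$, Lemma 5 yields
$$\mathbb E\,L_S(h_{p,s})\le\frac12-\frac{\gamma N\sqrt{R/3}}{2n}\le\frac12-\frac\gamma5\sqrt{\frac Nn}.$$
By (1), the expected excess error is at least $c\,d^{1/3}n_0^{1/6}/\sqrt n$. This is the stated bound, and some sample attains it. ∎

**Proof of (c).** We use the resampling reduction of [ADD+24]. Run the learner from (a), with $\delta=e^{-d}$, on $q$ draws with replacement from $S_{-i}$. These draws are within total variation distance $q/n$ of $q$ uniform draws from $S$ that are independent of $i$. The excess error is therefore at most $C\sqrt{d/q}+e^{-d}+q/n$. Take $q=\lceil d^{1/3}n^{2/3}\rceil$. ∎

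### 2.3 Proof of Lemma 4: Detection or Memorization

The numbers of positive and negative labels at the points of $B$ are independent Poisson variables. Put
$$a_x=\mathbb Ez_x,\qquad \bar a_x=\mathbb E\bar z_x,\qquad v_x=\operatorname{Var}z_x.$$
Then $|a_x|\le v_x$ and $\sum_xv_x\le m$. Moreover,
$$\frac{L_{\mathcal D}(g^+)+L_{\mathcal D}(g^-)}2-L_{\mathcal D}(h)=\frac1{2m}\sum_{x\in B}a_x\big(h(x)-\operatorname{sgn}z_x\big).$$
It suffices to show that, with probability at least $1-4e^{-\Delta}$,
$$\langle\bar z,\xi\rangle\le\sqrt d\,\|\bar z\|\quad\Longrightarrow\quad\sum_xa_x\big(h(x)-\operatorname{sgn}z_x\big)\le C\Delta\ell. \tag{2}$$
Negating the labels, $h$ and $r$ at one point leaves both sides of this implication unchanged. We may therefore assume that every $a_x\ge0$.

Put $\theta_x=\sqrt{3v_x+1}$ and $G_x=a_x^2/(a_x+\theta_x)$. The next claim shows that memorizing $x$ gains at least $G_x$ in expectation.

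**Claim 7.** *For every $x$ we have $0\le\bar a_x\le\min(a_x,\ell)$ and $a_x\,\mathbb E\operatorname{sgn}z_x\ge G_x$.*

*Proof.* Drop the subscript. Positive labels have at least the Poisson rate of negative labels. Comparing the probability mass functions term by term gives
$$\nu_j:=\Pr[z=j]-\Pr[z=-j]\ge0\qquad(j\ge1).$$
The first statement follows from $a=\sum j\nu_j$ and $\bar a=\sum\min(j,\ell)\nu_j$.

The first three cumulants of $z$ are $a$, $v$ and $a$, so $\sum j^3\nu_j=\mathbb Ez^3=a(a^2+\theta^2)$. By Hölder's inequality,
$$a^3\le\Big(\sum\nu_j\Big)^2\sum j^3\nu_j=(\mathbb E\operatorname{sgn}z)^2\,a(a^2+\theta^2).$$
Thus $\mathbb E\operatorname{sgn}z\ge a/(a+\theta)$. ∎

Call $x$ *light* if $a_x<\ell/2$ and $v_x<\ell^2$, and *heavy* otherwise. We will twice use the inequality $(u-t)_+\le u^2/(4t)$, valid for $t>0$.

**Step 1: the consequence of a failed test.** Consider
$$F=-\langle\bar z,\xi\rangle+\frac{\|\bar z\|^2}{10\ell}+4\sum_{x\text{ heavy}}(a_x/2-z_x)_+ .$$
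Adding one example changes $F$ by less than $6$. So its conditional mean is a $6$-Lipschitz function of the sample size. The Poisson tail bound puts that size within $2\Delta\ell\le m$ of $m$, except with probability $2e^{-\Delta}$. Applying McDiarmid's inequality given the size, we obtain
$$F\le\mathbb EF+C\Delta\ell \tag{3}$$
with probability at least $1-3e^{-\Delta}$.

For heavy $x$, we have $4\,\mathbb E(a_x/2-z_x)_+\le4v_x/\ell$. Indeed, the left side is at most $2v_x/a_x$, which suffices when $a_x\ge\ell/2$. It is also at most $4\sqrt{v_x}$, which suffices when $v_x\ge\ell^2$. Clipping does not increase variance, so $\mathbb E\bar z_x^2\le\bar a_x^2+v_x$. Since $\sum_x v_x/\ell\le\Delta\ell$,
$$\mathbb EF\le-\langle\bar a,\xi\rangle+\frac{\|\bar a\|^2}{10\ell}+5\Delta\ell. \tag{4}$$

Now assume (3) and the premise of (2). We have $\sqrt d\,\|\bar z\|\le\|\bar z\|^2/(10\ell)+\frac52d\ell$ and $a_x(1-\operatorname{sgn}z_x)\le4(a_x/2-z_x)_+$. Therefore
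$$F\ge\sum_{x\text{ heavy}}a_x(1-\operatorname{sgn}z_x)-\tfrac52d\ell. \tag{5}$$
The decomposition $h|_B=\gamma r+\xi$ and Claim 7 also give
$$\sum_xa_xh(x)\le\sum_x(a_x-\bar a_x+\gamma\bar a_x)+\langle\bar a,\xi\rangle .$$
Combining this with (3), (4) and (5),
$$\sum_xa_xh(x)+\sum_{x\text{ heavy}}a_x(1-\operatorname{sgn}z_x)\le\sum_xU_x+C\Delta\ell,$$
where
$$U_x=a_x-\bar a_x+\gamma\bar a_x+\frac{\bar a_x^2}{10\ell}.$$
Since $\bar a_x\le\ell$ and $\gamma\le1/4$, we always have $U_x\le a_x$. Using this at the heavy points,
$$\sum_xa_xh(x)-\sum_{x\text{ heavy}}a_x\operatorname{sgn}z_x\le\sum_{x\text{ light}}U_x+C\Delta\ell. \tag{6}$$

**Step 2: bounding $U_x$ at light points.** Fix a light point and drop the subscript. We bound the three parts of $U$.

First,
$$a-\bar a\le\mathbb E(z-\ell)_+\le\mathbb E(z-a-\ell/2)_+\le\frac v{2\ell}.$$

Second, $a+\theta\le\frac52\ell$, so
$$a^2\le\tfrac52\ell G. \tag{7}$$
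Hence $\bar a^2/(10\ell)\le G/4$.

Third, consider $\gamma a-G/2$. If $a\ge\theta$, then $G\ge a/2$ and this quantity is nonpositive. If $a<\theta$, it is at most $\gamma a-a^2/(4\theta)\le\gamma^2\theta$. It is also at most $\gamma v$. Since $\theta\le1+\sqrt{3v}$,
$$\gamma\bar a-G/2\le\min(\gamma v,\gamma^2)+\gamma^2\sqrt{3v}\le2\gamma^{3/2}\sqrt v .$$

By Cauchy–Schwarz, $\sum_x\gamma^{3/2}\sqrt{v_x}\le\sqrt{\gamma^3|B|m}\le\Delta\ell$. Summing the three bounds gives
$$\sum_{x\text{ light}}U_x\le\frac34\sum_{x\text{ light}}G_x+\frac52\Delta\ell. \tag{8}$$

**Step 3: the gain from memorization.** The variables $a_x\operatorname{sgn}z_x$ are independent. Put $\Gamma=\sum_{x\text{ light}}G_x$. By Claim 7, Hoeffding's inequality and (7), with probability at least $1-e^{-\Delta}$,
$$\sum_{x\text{ light}}a_x\operatorname{sgn}z_x\ge\Gamma-\sqrt{5\Delta\ell\,\Gamma}\ge\frac34\Gamma-5\Delta\ell .$$
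Together with (6) and (8), this proves (2). ∎

### 2.4 Proof of Lemma 5: Decoding the Biased Code

For fixed $t$, the average of $\psi(uK(t))$ over $u$ is $\gamma$ if $K(t)\ne0$, and is $1$ otherwise. This proves the first statement.

For $(t,a)\in\mathbb F_p^2$, define the score
$$T(t,a)=\sum_uw(t,u)\big(\psi(ua)-\gamma\big).$$
Then $\langle w,b_K-\gamma\mathbf 1\rangle=\sum_tT(t,K(t))$. The decoder sorts the $p^2$ pairs by decreasing score and applies Fact 3 to every prefix. It keeps the resulting polynomials that represent $\lambda$-bit strings.

We first bound $\|T\|$. Write
$$\psi(x)-\gamma=\sum_{0<|j|<p/2}\hat\psi(j)\,e^{2\pi ijx/p}.$$
Summing a geometric series gives $|\hat\psi(j)|\le2/(p|\sin(\pi j/p)|)\le1/|j|$. These coefficients therefore have absolute sum at most $2\ln p$. For $j\ne0$, the matrix $(e^{2\pi ijua/p})_{a,u}$ is $\sqrt p$ times a unitary matrix. Hence
$$\|T\|\le2\sqrt p\,\ln p\;\|w\| .$$

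Suppose $K$ is not listed. Then, for every $M$, its graph contains at most $\sqrt{\lambda M}$ of the first $M$ pairs. Let $T_1\ge\dots\ge T_{p^2}$ be the positive parts of the sorted scores, and put $T_{p^2+1}=0$. Summation by parts and Cauchy–Schwarz give
$$\sum_tT(t,K(t))\le\sum_M(T_M-T_{M+1})\sqrt{\lambda M}\le\sqrt\lambda\sum_M\frac{T_M}{\sqrt M}\le\sqrt{3\lambda\ln p}\;\|T\| .$$
Thus $\langle w,b_K-\gamma\mathbf 1\rangle\le\sqrt{12\lambda p\ln^3p}\,\|w\|$, as required. ∎

## 3 An Unconditional Lower Bound for Black-Box Reductions

A *black-box reduction* is a transductive learner with unlimited computation that accesses a class $\{h_s:s\in[2^d]\}$ through two oracles. The first returns the truth table of $h_s$ for a requested index $s$. The second runs a PAC learner for the class on any requested sample and parameters, and returns the truth table of its output.

**Theorem 8.** *Let $n\ge d\ge1$, and fix a black-box reduction that makes at most $Q$ queries per prediction. There are a class $\{h_s:s\in[2^d]\}$ on $[n]$, an agnostic PAC learner for it with sample complexity $C(d+\ln(1/\delta))/\epsilon^2$, and a sample of size $n$, such that the reduction has excess error at least*
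$$\frac18\Big(\frac dn\Big)^{1/3}-2Qe^{-d/2}.$$

For large $d$, $Q\le e^{d/4}$ and $n\le e^{d/2}$, this matches the one-query reduction of Theorem 1(c) up to a constant.

*Proof.* Put $\gamma=\frac14(d/n)^{1/3}$. Any family of pairs $r_s,b_s\in\{\pm1\}^n$ defines a class by $h_s=r_s\circ b_s$.

It also defines a PAC learner, which follows Algorithm 1 with the single block $[n]$. Its candidates are the two memorizers and every $h_s$ that passes the test
$$\langle\bar z,\ r_s\circ(b_s-\gamma\mathbf 1)\rangle>\sqrt d\,\|\bar z\|.$$
It returns the best candidate on the validation examples, breaking ties by a fixed order on the candidates' names. By Lemma 4 and a union bound over $2^d+2$ candidates, it has the stated sample complexity for every family.

Draw the pairs independently, with $r_s$ uniform and with $b_s$ having independent entries of mean $\gamma$. Draw one further pair $(r^*,b^*)$ in the same way, and a uniform index $s^*$. Let the sample be $S=((x,r^*_x))_{x\in[n]}$.

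We compare two runs of the reduction, using the same coins and the same uniform test index. In the first, the oracles use the original family. They are independent of $r^*$, so the reduction errs with probability exactly $1/2$. In the second, the pair at index $s^*$ is replaced by $(r^*,b^*)$.

The runs can diverge only at a query of the first run for which one of the following holds:

- The query requests the table with index $s^*$, or it is a PAC query whose winning candidate has index $s^*$.
- It is a PAC query for which $(r^*,b^*)$ passes the test.

The first run and $r^*$ are jointly independent of $(s^*,b^*)$. For each query, the first event therefore has probability at most $2^{-d}$. The second has probability at most $e^{-d/2}$, by Hoeffding's inequality applied to $b^*$.

So the second run errs with probability at least $1/2-2Qe^{-d/2}$. Its class contains $r^*\circ b^*$, whose expected error on $S$ is $(1-\gamma)/2$. Averaging gives a family and a sample with the claimed excess error. ∎

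## 4 Efficient Optimal Learners Must Overfit

Algorithm 1 sometimes outputs a table of its training labels. Every efficient learner with comparable sample complexity must fit its training data in a similar way.

**Theorem 9.** *Assume LWE, let $\mathcal H_d$ be as in Theorem 1, and fix $\kappa\ge1$ and an efficient learner. Let $d$ be large and let $d^{-(1-\eta)/3}\le\epsilon\le c/\kappa^2$. Suppose the learner has expected excess error at most $\epsilon$ on every distribution, using $m\le\kappa d/\epsilon^2$ examples. Then, for some $\mathcal D$, its output $g$ on $S\sim\mathcal D^m$ satisfies*
$$\mathbb E\,[L_{\mathcal D}(g)-L_S(g)]\ge c/\kappa .$$

*Proof.* Put $n_0=d/(64\epsilon)^3$ and choose an admissible $p$ with $n_0/4\le N\le n_0$. By (1), $\gamma\ge4\epsilon$. Draw a seed $s$, and let $\mathcal D$ be uniform on $B_{p,\tau}$ with labels $r$.

The hypothesis $h_{p,s}$ has correlation at least $\gamma$ with these labels. Summing over the block, the learner's guarantee therefore gives
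$$\mathbb E\sum_xg(x)r_x\ge2\epsilon N.$$

Let $W$ be the contribution of the distinct points that occur in $S$. By Claim 6, the other points contribute a negligible amount in expectation. Hence $\mathbb EW\ge\epsilon N$. Since $W\le m$, the expected correlation of $g$ under $\mathcal D$ is at most $m/N+d^{-\omega(1)}$.

The expected number of repeated draws in $S$ is at most $m^2/(2N)$. So the expected correlation of $g$ on $S$ is at least $\epsilon N/m-m/(2N)$. Converting correlations to errors,
$$2\,\mathbb E[L_{\mathcal D}(g)-L_S(g)]\ge\frac{\epsilon N}m-\frac{3m}{2N}-d^{-\omega(1)} .$$
As $N=\Theta(d/\epsilon^3)$, the first term is $\Omega(1/\kappa)$ and the second is $O(\kappa\epsilon)$. The claimed bound thus holds on average over $s$, and so for some $s$. ∎

## 5 Conclusion

Under LWE, an efficient agnostic PAC learner for binary classification can be converted into an efficient transductive learner only at a worst-case cost of $1/\epsilon$ in sample complexity. The cost arises because a PAC learner is credited for test points it has memorized, and computational limits can make this credit essential. A learner obtained by solving the transductive problem efficiently may therefore need polynomially more data than one designed directly for the PAC model.

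Our classes are built for the separation, and under LWE the exact rate $(d/n)^{1/3}$ is established only for $n\le d^{2-\eta}$. That limit comes from the decoder in Lemma 5. It remains open whether a standard assumption gives the same rate for all polynomial $n$, and whether a natural class exhibits the gap.
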